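# Paced Sampling: The Price of Unbiased Cumulative Counts with $k$-DISCount

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-DISCount estimator turns $n$ screened samples into conditionally unbiased counts for many regions, such as a cumulative count for every day of a season. Its samples are independent. Spreading them over the season would be more accurate, but stratification introduces bias. We ask how accurate a sampling design can be if it keeps every cumulative count conditionally unbiased. For variance, the best improvement over independent sampling that a design can guarantee is a factor of $(2+o(1))\ln n$. The lower bound comes from a harmonic-number inequality that all such designs obey. We attain it with a new design, *paced sampling*, which is nearly stratified but occasionally skips a whole prefix of the season. Paced sampling also reduces mean absolute error from order $n^{-1/2}$ to the optimal order $n^{-1}$ for importance weights of bounded variation, with the estimator unchanged and no conditional bias.

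## 1 Introduction

Scientific counts are often reported as running totals. An ecologist wants the number of birds observed up to each day, and a relief planner wants the number of damaged buildings within each distance of an epicenter. Perez, Maji and Sheldon [1] proposed $k$-DISCount for such tasks. It draws $n$ units independently in proportion to a detector's counts and has a human screen them. It then corrects each region's detector count by the average true-to-predicted ratio among the samples in that region. The estimate is unbiased given that the region was sampled [1, Claim 1].

Independent draws leave gaps and clusters, which is wasteful when detector quality drifts over the season. With only a few reporting dates, one can stratify between them. With more dates than samples, some dates must cut through a stratum, and their estimates become biased. This raises a converse to the guarantee in [1]: *how much of the error of independent sampling is forced by conditional unbiasedness itself?*

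We answer this in four steps. First, we show that two stronger guarantees, both satisfied by independent sampling, leave no room to improve the total count. Second, we prove that conditional unbiasedness of cumulative counts alone limits the guaranteed variance reduction to a factor of about $2\ln n$. The same limit holds for any design whose bias is of smaller order than that of stratification. Third, we construct an exactly conditionally unbiased design that attains this factor for all cumulative counts at once. Fourth, we show that its mean absolute error, the metric used in [1], has the best order possible for any design, biased or not.

## 2 Related Work

DISCount [1] builds on covariate-based importance sampling for counting [2]. Later work adapts the detector during labeling [3], combines importance sampling with fixed strata [4], or post-stratifies on the importance ratio [5]. These methods improve the estimate of one total. Our constraint couples a whole family of ratio estimators.

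Choosing the design to remove the bias of a ratio estimator is a classical idea of Lahiri [6] and Midzuno [7], whose scheme handles one fixed denominator. Here each region has its own denominator, the number of samples it receives. Conditional properties of post-stratification under complex designs were studied by Rao [8] and, through normal approximations, by Casady and Valliant [9].

Well-spread point sets have been analyzed for the Horvitz–Thompson estimator [10], which needs only correct inclusion densities to be unbiased. They have also been analyzed for self-normalized estimators [11], where bias is tolerated. To our knowledge, no variance lower bound was known for the designs we study, and no such design was known to improve on the $n^{-1/2}$ error rate of [1]. Our two preliminary claims use familiar tools: Block–Marschak inversion [12] and Helmert's decomposition into successive contrasts.

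## 3 Sampling Designs for $k$-DISCount

Each unit has a true count $f\ge0$ and a detector count $g>0$, scaled so that the detector counts sum to one. Lay the units in order along $[0,1]$ as segments of length $g$, and let $w(x)=f/g$ on each segment. We allow any bounded measurable *weight* $w\ge0$. Nested regions become prefixes $[0,b]$, with true count $F(b)=\int_0^b w$. Write $\sigma^2(b)$ for the variance of $w$ under the uniform law on $[0,b]$.

A *design* is a law for $n$ points $x_1,\dots,x_n\in[0,1]$ that does not depend on $w$. Repeats are allowed. With $N(b)=\#\{i:x_i\le b\}$, the $k$-DISCount estimator is
$$
\hat F(b)=\frac{b}{N(b)}\sum_{i:\,x_i\le b}w(x_i),
$$
and $\hat F(b)=0$ if $N(b)=0$. Define $T(b)=\Pr[N(b)>0]$ and $V(b)=\operatorname{Var}(\hat F(b)\mid N(b)>0)$.

A design is *valid at $b$* if $T(b)>0$ and $\mathbb E[\hat F(b)\mid N(b)>0]=F(b)$ for every $w$. Since distribution functions determine measures, the second condition is equivalent to
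$$
\mathbb E\left[\frac{N(a)}{N(b)};\,N(b)>0\right]=\frac ab\,T(b)\qquad\text{for all }a\le b. \tag{1}
$$
A design is *valid* if it is valid at every $b\in(0,1]$. A valid design serves every finite collection: screen the units that contain the points. Conversely, a design on units lifts to $[0,1]$ by placing each draw uniformly in its segment, which preserves validity at segment endpoints.

All claims are proved in Appendix A.

### 3.1 Baselines

**Independent sampling [1].** Independent uniform points are valid. They give $V(b)=(b\sigma^2(b)+o(1))/n$, and $V(1)=\sigma^2(1)/n$ exactly.

**Stratified sampling.** Draw one point in each interval of length $1/n$. If $nb=j+\theta$ with $j\ge1$ an integer and $0<\theta<1$, the cut stratum has expected weight $\theta/(j+1)$ instead of $\theta/(j+\theta)$. So (1) fails by an amount of order $n^{-2}$.

**Stronger guarantees.** Independent sampling is also conditionally unbiased for regions of any shape, and given the exact number of samples in the region. Either property rules out an improvement in the total.

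**Claim 1.** *Suppose the points are almost surely distinct and $k$-DISCount is conditionally unbiased for every $w$ on every finite union of intervals of positive length. Then the points, listed in random order, are independent and uniform.*

**Claim 2.** *Suppose $\mathbb E[\hat F(b)\mid N(b)]=F(b)$ on $\{N(b)>0\}$ for all $b$ and $w$. Then $V(b)\ge b^3\sigma^2(b)/n$. In particular, $V(1)$ is at least its value under independent sampling, for every $w$.*

### 3.2 The Price of Validity

Validity alone permits a gain, but only a logarithmic one.

**Claim 3.** *Suppose a design is valid at $a=b_0<b_1<\dots<b_k=1$, with all gaps at most $\Delta$ and $na\ge1$. For every $w$ that vanishes on $(a,1]$,*
$$
V(1)\ \ge\ F(1)^2\,\frac{1-a}{na}\cdot\frac{1-n\Delta-1/(2na)}{2(1+\ln n)}.
$$

For $w=\mathbb I_{[0,a]}$, the factor $F(1)^2(1-a)/(na)$ is exactly the variance under independent sampling. Letting $\Delta\to0$ shows that a valid design reduces it by at most a factor of $(2+o(1))\ln n$. The bound also applies to finite collections, and the threshold $n\Delta=1$ is sharp. Indeed, stratification is valid at the multiples of $1/n$, and it has zero variance for this $w$ when $a$ is such a multiple.

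The bound comes from the harmonic numbers $H$. Validity forces $\mathbb E H(N(a))$ to fall short of $H(na)$ by about $(1-a)/(2na)$. Small fluctuations of $N(a)$ with relative variance $p$ produce a shortfall of $p/2$. Emptying the prefix with probability $p$ costs the same relative variance and produces a shortfall of about $p\ln n$. The proof shows that nothing is more economical.

Smooth weights do not escape this order, and neither do nearly valid designs.

**Claim 4.** *For every nonconstant Lipschitz $w$ there is $c_w>0$ such that every valid design with $n\ge2$ has $\int_0^1V(b)\,db\ge c_w/(n\ln n)$.*

**Claim 5.** *Fix $a_*\in(0,1)$ and let $w=\mathbb I_{[0,a_*]}$. If a sequence of designs satisfies (1) up to $o(n^{-2})$, uniformly over $b\ge a_*$ and $a\le b$, then*
$$
\mathbb E\big(\hat F(1)-F(1)\big)^2\ge(1-o(1))\,\frac{\sigma^2(1)}{2n\ln n}.
$$

### 3.3 Paced Sampling

The lower bound suggests a design that usually keeps $N(b)$ close to $nb$ and rarely empties a prefix. The difficulty is to satisfy the two-parameter family of equations (1) exactly.

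Fix an integer $L\ge10$, set $\kappa=1+2/L$, and take $n>m_0$ for a large constant $m_0=m_0(L)$. We sweep from right to left. At time $t\in[0,n)$, write $m=m_t=n-t$. A point *placed* at time $t$ has position $m/n$. Let $N_t$ be the number of points not yet placed, with $N_0=n$, and let $t_0=n-m_0$.

**Collapse time.** Draw a time $\zeta$ with an atom of mass $2L/n^2$ at $0$, density
$$
\psi(t)=\frac{\kappa}{2m^2\ln m}\qquad(0<t<t_0),
$$
and its remaining mass at $\infty$. The sweep is *steady* before $\zeta$ and *collapsed* from $\zeta$ on. Let $\pi(t)=\Pr[\zeta>t]$.

**Reserve and pace.** For $t<t_0$, define
$$
D(t)=\left\lfloor\frac{m-L}{\pi(t)}\right\rfloor,\qquad \lambda(t)=\frac1{m-\pi(t)D(t)}\in\left[\frac1{L+1},\frac1L\right].
$$

**Placement.** Let $\alpha(t)\in[0,1]$ be a deterministic control.

- While the sweep is steady, $D$ points are held in reserve and $A=N_t-D$ are active. Each active point is placed at rate $(1-\alpha)\lambda$. In addition, at rate $\alpha\lambda$ all active points are placed together.
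- After a collapse, every remaining point is placed independently at rate $\lambda$.
- At time $t_0$, the remaining points are placed independently and uniformly in $[0,m_0/n]$. Equivalently, $D=\alpha=0$ and $\lambda=1/m$ for $t\ge t_0$.

The control changes the fluctuations of $N_t$ but not its drift. The drift is linear, which reduces (1) to one equation per time, and $\alpha$ can solve that equation.

**Claim 6.** *For every $L\ge10$ there is $m_0$ such that, for every $n>m_0$, paced sampling with the control in (13) is valid.*

The control is computed once from $n$ and $L$ by solving an ordinary differential equation. To state the error, let $\|w\|$ be the supremum of $w$ plus its total variation.

**Claim 7.** *Under paced sampling, for every $w$ of bounded variation and every $b\in(0,1]$,*
$$
\mathbb E\,|\hat F(b)-F(b)|\le\frac{C_L\|w\|}{n},\qquad
V(b)=\frac{(1+2/L)\,b\sigma^2(b)+o(1)\|w\|^2}{2n\ln n}.
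$$
*Here $C_L$ depends only on $L$, and $o(1)\to0$ as $n\to\infty$, uniformly in $b$ and $w$.*

## 4 Results

We compare the designs analytically.

**The best guaranteed variance reduction is $2\ln n$.** Letting $L$ grow slowly enough with $n$ in Claim 7 gives valid designs with
$$
n\ln n\cdot V(b)\to\tfrac12\,b\sigma^2(b)
$$
for every $b$ and every $w$ of bounded variation. By Claim 3, the constant $\frac12$ cannot be lowered for the total count of any weight $\mathbb I_{[0,a]}$ with $0<a<1$, even by a design tailored to $a$.

**Absolute error reaches the optimal order.** Take $w(x)=x$ and any $n$ points. On $[\frac12,1]$, the function $\hat F(b)/b$ is constant on each of at most $n+1$ intervals, of lengths $\ell_j$, while $F(b)/b=b/2$. Hence
$$
\int_0^1|\hat F-F|\,db\ge\sum_j\frac{\ell_j^2}{16}\ge\frac1{64(n+1)}.
$$
Paced sampling with fixed $L$ matches this order.

**Removing a small bias has a large variance cost.** The table gives orders for $w(x)=x$, averaged over $b$. The stratified row follows from $|N(x)-nx|\le1$, identity (3) below, and the preceding bound.

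| Design | Valid | Mean absolute error | Conditional mean squared error |
|---|---|---|---|
| Independent [1] | yes | $n^{-1/2}$ | $n^{-1}$ |
| Stratified | no | $n^{-1}$ | $n^{-2}$ |
| Paced | yes | $n^{-1}$ (optimal) | $(n\ln n)^{-1}$ (optimal if valid) |

## 5 Discussion and Conclusion

For cumulative counts, conditional unbiasedness of $k$-DISCount costs nothing in the order of absolute error, but it leaves only a factor of $2\ln n$ to gain in variance. Both limits are reached by concentrating the variance in rare events.

These conclusions concern this estimator and non-adaptive designs. The stratified Horvitz–Thompson estimator is unbiased with variance $O(n^{-2})$, but it is not exact when the detector is off by a constant factor. We prove the constant $2$ optimal for the step weights above. For a general Lipschitz weight, we prove only that the order is optimal.

We have not optimized $m_0$ or run experiments, and we claim no gain at the small sample sizes used in [1] or for weights with large total variation. The normal confidence intervals of [1] do not carry over to paced sampling. The corresponding question for all time windows $[a,b]$ remains open.

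## References

[1] G. Perez, S. Maji, D. Sheldon. DISCount: Counting in large image collections with detector-based importance sampling. arXiv:2306.03151, 2023.

[2] C. Meng et al. IS-Count: Large-scale object counting from satellite images with covariate-based importance sampling. *AAAI*, 2022.

[3] M. Hamilton, J. Lai, W. Zhao, S. Maji, D. Sheldon. Active measurement: Efficient estimation at scale. 2025.

[4] L. Marsigli, A. Lopez de Haro. Label-efficient monitoring of classification models via stratified importance sampling. arXiv:2601.22326, 2026.

[5] Y. Yao, S. Tikhonov. Post-stratified importance sampling. arXiv:2611.05238, 2026.

[6] D. B. Lahiri. A method of sample selection providing unbiased ratio estimates. *Bull. Int. Statist. Inst.*, 1951.

[7] H. Midzuno. On the sampling system with probability proportionate to sum of sizes. *Ann. Inst. Statist. Math.*, 1952.

[8] J. N. K. Rao. Conditional inference in survey sampling. *Survey Methodology*, 1985.

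[9] R. J. Casady, R. Valliant. Conditional properties of post-stratified estimators under normal theory. *Survey Methodology*, 1993.

[10] M. Wilhelm, Y. Tillé, L. Qualité. Quasi-systematic sampling from a continuous population. arXiv:1607.04993, 2016.

[11] J. Du, Z. He. The $L_p$-error rate for randomized quasi-Monte Carlo self-normalized importance sampling of unbounded integrands. arXiv:2511.10599, 2025.

[12] H. D. Block, J. Marschak. Random orderings and stochastic theories of responses. In *Contributions to Probability and Statistics*, 1960.

## A Derivations

Define
$$
\bar w(b)=\frac{F(b)}b,\qquad h(b)=b\big(w(b)-\bar w(b)\big),\qquad S(b)=\sum_{x_i\le b}\big(w(x_i)-\bar w(b)\big).
$$
Then $\hat F(b)-F(b)=bS(b)/N(b)$ when $N(b)>0$. Differentiating $b\sigma^2(b)=\int_0^bw^2-F(b)^2/b$ gives
$$
b\sigma^2(b)=\int_0^b\big(w(x)-\bar w(x)\big)^2dx. \tag{2}
$$
For right-continuous $w$ of bounded variation, integration by parts gives
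$$
h(b)=\int_{(0,b]}x\,dw(x),\qquad S(b)=\int_{(0,b]}\Big(\frac xbN(b)-N(x-)\Big)\,dw(x). \tag{3}
$$
Validity at $1$ implies $\mathbb EN(b)=nb$. Hence $T(b)\ge b$, and null sets are almost surely not sampled. We may therefore take weights of bounded variation to be right-continuous.

### A.1 Stronger Guarantees

*Proof of Claim 1.* Let $\nu$ be the law of the points in uniformly random order. The hypothesis says that the first point to fall in a region, given that there is one, is uniform on that region.

Split $[0,1]$ into $K>n$ equal cells and choose distinct cells $C_1,\dots,C_{n-1},C,C'$. For $I\subseteq\{1,\dots,n-1\}$, let $U_I=\bigcup_{j\in I}C_j$. The hypothesis for the complement of $U_I$ shows that
$$
\sum_{r=0}^{n-1}\nu(x_1,\dots,x_r\in U_I,\ x_{r+1}\in C)
$$
is unchanged when $C'$ replaces $C$. Multiply by $(-1)^{n-1-|I|}$ and sum over $I$. By inclusion–exclusion, only outcomes in which $x_1,\dots,x_r$ meet every $C_j$ remain. This forces $r=n-1$, so the result is $(n-1)!\,\nu(C_1\times\dots\times C_{n-1}\times C)$.

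By exchangeability, all products of $n$ distinct cells therefore have equal mass. Since the points are distinct, the total mass of these products tends to one as $K\to\infty$. Testing against continuous functions shows that $\nu$ is uniform on $[0,1]^n$. ∎

*Proof of Claim 2.* By linearity, the hypothesis gives $\mathbb E[\sum_{x_i\le b}u(x_i)\mid N(b)]=0$ for every bounded $u$ with $\int_0^bu=0$.

Split $[0,b]$ into $K$ equal cells and replace $w$ by its cell averages $w_j$. Let $N_j,S_j,\bar w_j$ be the values of $N,S,\bar w$ at $jb/K$, and let $n_j=N_j-N_{j-1}$. Then $S_1=0$, and for $j\ge2$,
$$
S_j-S_{j-1}=\xi_j\,(w_j-\bar w_{j-1}),\qquad \xi_j=n_j-N_j/j.
$$
The variable $S_{j-1}$ has mean zero given $N_{j-1}$, and also given $N_j$. Since $\xi_j$ is a linear combination of these two counts, $\mathbb E[S_{j-1}\xi_j]=0$.

Next, $\mathbb E[n_j\mid N_j]=N_j/j$. Using $n_j^2\ge n_j$ and $N_j^2\le nN_j$, we get
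$$
\mathbb E\xi_j^2=\mathbb En_j^2-\frac{\mathbb EN_j^2}{j^2}\ge\frac{nb}K\Big(1-\frac nj\Big).
$$
Therefore
$$
\mathbb ES_K^2\ge n\sum_{j>n}\frac bK\Big(1-\frac nj\Big)(w_j-\bar w_{j-1})^2.
$$
As $K\to\infty$, the cell averages converge boundedly to $w$ almost everywhere. Dominated convergence on the left, Fatou's lemma on the right, and (2) give $\mathbb ES(b)^2\ge nb\sigma^2(b)$. Finally, $N(b)\le n$ gives $V(b)\ge b^2\,\mathbb ES(b)^2/n^2$. ∎

### A.2 The Harmonic Inequality

Extend the harmonic numbers to $x\ge0$ by $H(x)=\sum_{i\ge1}\big(\frac1i-\frac1{i+x}\big)$, and let $\gamma(x)=xH'(x)$.

**Lemma 1.** *For $\mu,N>0$ and $x,R\ge0$:*

*(a)* $\frac1{x+1}\le H'(x)\le\frac1{x+1/2}$.

*(b)* $H(\mu)-H(x)\le-\gamma(\mu)\big(\frac x\mu-1\big)+\big(H(\mu)-\gamma(\mu)\big)\big(\frac x\mu-1\big)^2$.

*(c)* $H(NR)-H(N)\le\gamma(\mu)(R-1)+\gamma(\mu)\big(\frac{NR}\mu-1\big)^2$.

*Proof.* For (a), compare $H'(x)=\sum_i(i+x)^{-2}$ with the telescoping sums of $1/((i+x)(i+x+1))$ and $1/((i+x)^2-\frac14)$.

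For (b), termwise algebra gives
$$
H(\mu)+H'(\mu)(x-\mu)-H(x)=(x-\mu)^2\sum_{i\ge1}\frac1{(i+\mu)^2(i+x)}.
$$
The sum is largest at $x=0$, where the same identity evaluates it as $(H(\mu)-\gamma(\mu))/\mu^2$.

For (c), the case $R=0$ is immediate. Otherwise put $x=NR$ and $c=\gamma(\mu)$. The representation $\gamma(x)=\int_0^\infty e^{-u}\frac{u/x}{e^{u/x}-1}\,du$ shows that $\gamma$ is increasing. Hence
$$
H(x)-H(N)=\int_N^x\gamma(u)\frac{du}u\le\gamma(x)\ln R.
$$
Applying $\ln u\le u-1$ to $\gamma(x)/c$ and to $cR/\gamma(x)$ gives
$$
\gamma(x)\ln R\le c(R-1)+\frac{(\gamma(x)-c)^2}c.
$$
Since $\gamma$ increases and $\gamma(x)/x$ decreases, $|\gamma(x)-c|\le c\,|x/\mu-1|$. This proves (c). ∎

**Lemma 2.** *If a design is valid at $a=b_0<\dots<b_k=b$, then*
$$
\mathbb E\big[H(N(b))-H(N(a))\big]\ge T(a)\,\Lambda,\qquad \Lambda=\sum_{j=1}^k\Big(1-\frac{b_{j-1}}{b_j}\Big).
$$

*Proof.* For integers $0\le M\le N$ with $N>0$, we have $H(N)-H(M)\ge1-M/N$. Apply this to $N(b_{j-1})$ and $N(b_j)$. Take expectations using (1), note that $T(b_j)\ge T(a)$, and sum over $j$. ∎

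### A.3 Lower Bounds

*Proof of Claim 3.* We may assume $F(1)>0$. Put $\mu=na$, $N=N(a)$, $W=\hat F(1)/F(1)$ and $Q=\mathbb E(W-1)^2$. On $\{N>0\}$, let $R=\hat F(a)/F(a)$. Because $w$ vanishes beyond $a$, we have $\mu W=NR$ when $N>0$, and $W=0$ otherwise.

Validity gives $\mathbb EW=1$ and $\mathbb E[R-1;N>0]=0$. Parts (b) and (c) of Lemma 1 then give
$$
H(\mu)-\mathbb EH(\mu W)\le\big(H(\mu)-\gamma(\mu)\big)Q,\qquad \mathbb EH(\mu W)-\mathbb EH(N)\le\gamma(\mu)Q.
$$
Adding these, $H(\mu)-\mathbb EH(N)\le H(\mu)Q$.

Also $1-T(a)\le\Pr[W=0]\le Q$, so Lemma 2 gives $H(n)-\mathbb EH(N)\ge(1-Q)\Lambda$. Eliminating $\mathbb EH(N)$ yields
$$
Q\,\big(H(\mu)+\Lambda\big)\ge H(\mu)-H(n)+\Lambda. \tag{4}
$$
On the left, $H(\mu)\le1+\ln\mu$ and $\Lambda\le\ln(1/a)$, so $H(\mu)+\Lambda\le1+\ln n$.

On the right, the trapezoid bound for $\int dx/x$ gives
$$
\ln\frac1a-\Lambda\le\frac12\sum_j(b_j-b_{j-1})\Big(\frac1{b_{j-1}}-\frac1{b_j}\Big)\le\Delta\,\frac{1-a}{2a}.
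$$
By Lemma 1(a),
$$
H(\mu)-H(n)+\ln\frac1a=\int_\mu^n\Big(\frac1x-H'(x)\Big)dx\ge\int_\mu^n\frac{dx}{x(2x+1)}\ge\Big(1-\frac1{2\mu}\Big)\frac{1-a}{2na}.
$$
Substituting these bounds into (4) proves the claim. ∎

*Proof of Claim 4.* We show that ratios of sample counts must fluctuate, and then that their fluctuations force estimation errors.

Since $w$ is not constant, (2) shows that the continuous function $h$ is not identically zero. Choose a closed interval $I\subset(0,1)$ on which $h\ne0$. Let $a$ lie in its first third and $b$ in its last third. Constants below depend only on $w$ and $I$.

Put $\theta=a/b$ and $N=N(b)$. On $\{N>0\}$, let $\mu=\theta N$ and $W=N(a)/\mu$. Let $Q=\mathbb E[(W-1)^2;N>0]$. Lemma 1(a) gives
$$
H(N)-H(\mu)\le\ln\frac1\theta-\frac{1-\theta}{3N},\qquad 0\le1-\gamma(\mu)\le\frac1{\theta N}.
$$
Combine these with Lemma 1(b) and the inequality $\frac{|u|}\theta\le\frac{1-\theta}6+\frac{3u^2}{2\theta^2(1-\theta)}$. This gives
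$$
H(N)-H(N(a))\le\ln\frac1\theta-\frac{1-\theta}{6N}-(W-1)+\big(H(n)+C\big)(W-1)^2.
$$
Take expectations on $\{N>0\}$. The linear term vanishes by (1). By Lemma 2 with mesh tending to zero, the left side has expectation at least
$$
T(a)\ln\frac1\theta\ge\big(T(b)-Q\big)\ln\frac1\theta.
$$
Since $\mathbb E[1/N;N>0]\ge T(b)/n\ge b/n$, it follows that
$$
Q\ge\frac{c}{n\ln n}. \tag{5}
$$

Now let $P(x)=\int_0^xN(u)w'(u)\,du$. By (3), $N(x)/x=(P+S)/h$ on $I$, and $(P/h)'=xw'S/h^2$ almost everywhere there. Thus
$$
\frac{N(b)}b-\frac{N(a)}a=\frac{S(b)}{h(b)}-\frac{S(a)}{h(a)}+\int_a^b\frac{xw'(x)S(x)}{h(x)^2}\,dx.
$$
Let $\varepsilon(x)=|\hat F(x)-F(x)|\,\mathbb I[N(x)>0]$. For $x\le b$ we have $|S(x)|\le N(b)\varepsilon(x)/x$. Dividing the last display by $N(b)/b$ gives
$$
|W-1|\le C\Big(\varepsilon(a)+\varepsilon(b)+\int_I\varepsilon\Big).
$$
Square, take expectations, and average over $a$ and $b$. Since $\mathbb E\varepsilon(x)^2\le V(x)$, the claim follows from (5). ∎

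*Proof of Claim 5.* Let $\delta=o(n^{-2})$ bound the error in (1). Choose an equally spaced grid on $[a_*,1]$ with spacing $\Delta=o(1/n)$ and $\delta/\Delta=o(1/n)$. Lemma 2 then holds up to an additive $o(1/n)$.

In the proof of Claim 3 we now have $W=N/\mu$ and $\mathbb EW=1+O(\delta)$. Lemma 1(b) gives $H(\mu)-\mathbb EH(N)\le H(\mu)Q+O(\delta)$. So (4) holds up to $o(1/n)$, and the rest of that proof applies. ∎

### A.4 Validity of Paced Sampling

Constants in $O(\cdot)$ depend only on $L$. In this subsection, $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$ and in the control. Derivatives are taken at almost every $t$.

For $t<t_0$, the definition of $\zeta$ gives $1-\pi=O(1/m)$. Hence $D=m+O(1)$, and $(m-L)/\pi$ has derivative $-1+o(1)$. For large $m_0$, it follows that $D\ge m/2\ge2$ and that $D$ decreases by unit steps at times at least $1/2$ apart. Also $0\le n-D(0)\le L+1$.

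Write $N=N_t$ and $T=\Pr[N>0]$, and let $\mathbb E^\circ$ denote expectation given $\zeta>t$. Define
$$
\Phi(t)=\mathbb E^\circ[1/N]-T/m.
$$

**Lemma 3.** *For every measurable control, $\mathbb EN_t=m_t$. If $\Phi=0$ on $[0,t_0)$, the design is valid.*

*Proof.* Let $\mathcal F_t$ be the history of the sweep. The process $Y_t=\mathbb I[\zeta>t]/\pi(t)$ is a martingale with mean one. In either mode, and for any $\alpha$, the drift of $N$ is
$$
-\lambda(N-\pi DY)=-\lambda(N-mY)-Y.
$$
So $N-mY$ has drift $-\lambda(N-mY)$. For $t<u<n$ and $\rho=\exp(-\int_t^u\lambda)$, this gives
$$
\mathbb E[N_u\mid\mathcal F_t]=\frac{m_u}{m_t}N_t+\Big(\rho-\frac{m_u}{m_t}\Big)(N_t-m_tY_t). \tag{6}
$$
Taking expectations with $t=0$ proves the first statement. In particular, $N_t=N(m_t/n)$ almost surely for each fixed $t$.

Divide (6) by $N_t$ and take expectations on $\{N_t>0\}$. For $t<t_0$, the last term contributes $-(\rho-m_u/m_t)\,m_t\Phi(t)=0$. For $t\ge t_0$, it vanishes because $\rho=m_u/m_t$. What remains is (1), with $a=0$ obtained as a limit. ∎

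To solve $\Phi=0$ we need estimates that hold before the control is chosen. For the steady mode, define
$$
z=\mathbb E^\circ N,\qquad v=\mathbb E^\circ(N-z)^2,\qquad \bar A=\mathbb E^\circ A.
$$
For the collapsed mode, define
$$
y=\mathbb E[N;\zeta\le t],\qquad q_1=\Pr[\zeta\le t,\,N=1],\qquad q_2=\Pr[\zeta\le t,\,N\ge2].
$$
Finally, let $q=q_1+q_2$ and $J=\lambda m^2(2q-q_1)-\lambda my$.

**Lemma 4.** *For every measurable control and $t<t_0$,*
$$
\mathbb E^\circ A^3=O(1),\qquad \mathbb E[N^2;\zeta\le t]=O(1),\qquad y=O(m^{-1}),\qquad q=O(m^{-2}),
$$
*and*
$$
1+\frac1{L+1}-o(1)\le J\le7+o(1).
$$

*Proof.* For integers $A\ge0$ we have $A\,(A^3-(A-1)^3)\ge A^3$. So $(\mathbb E^\circ A^3)'\le-\lambda\,\mathbb E^\circ A^3$ between steps of $D$. The $L^3$ norm of $A$ thus decays at rate at least $1/(3(L+1))$ and gains at most one at each step. It is therefore bounded. In particular, $z=m+O(1)$ and $v=O(1)$.

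The quantity $y_2=\mathbb E[N^2;\zeta\le t]$ starts at $2L$ and satisfies $y_2'\le\psi\,\mathbb E^\circ N^2-\lambda y_2$, so it is bounded. Likewise, $y(0)=2L/n$ and $y'=\psi z-\lambda y$. Since $1/(m\ln m)$ increases with $t$,
$$
\lambda my\le2e^{-t/(L+1)}+O(1/\ln m). \tag{7}
$$

For the upper bound on $J$, let $\ell=2(L+1)\ln m$. Collapses at or before time $t-\ell$, if there are any, contribute at most $y(t-\ell)e^{-\ell/(L+1)}=O(m^{-3})$ to $q$. Later collapses contribute at most $2L/m^2+\ell\psi(t)$. Hence
$$
\lambda m^2q\le2+\kappa\,\frac{L+1}L+o(1)\le3.5+o(1).
$$
This bounds $q$, and it bounds $J$ because $J\le2\lambda m^2q$.

For the lower bound, let $\ell=L\ln(m/\ln m)$. A collapse in $[t-\ell,t]$ leaves at least $m/2$ points. Each is still unplaced at time $t$, independently, with probability at least $e^{-\ell/L}=(\ln m)/m$. So at least two remain with probability $1-o(1)$. We use $J\ge2\lambda m^2q_2-\lambda my$ in two cases.

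- If $t\ge\ell$, then $q_2\ge(1-o(1))\,\ell\psi(t-\ell)=(L+2-o(1))/(2m^2)$. Also $\lambda my=o(1)$ by (7). Thus $J\ge\frac{L+2}{L+1}-o(1)$.
- If $t<\ell$, then $n=(1+o(1))m$, and the atom at zero gives $q_2\ge(2L-o(1))/m^2$. By (7), $J\ge\frac{4L}{L+1}-2-o(1)\ge\frac{L+2}{L+1}-o(1)$. ∎

*Proof of Claim 6.* We have $\Phi(0)=0$. We will choose $\alpha$ so that $\Phi'=-2\lambda\Phi$.

The placement rates and the identity $T'=-\lambda q_1$ give $\Phi'=\Gamma_0+\alpha\Gamma_1$, where
$$
\Gamma_0=\lambda\,\mathbb E^\circ\Big[\frac A{N(N-1)}\Big]+\frac{\lambda q_1}m-\frac T{m^2},\qquad
\Gamma_1=\lambda\,\mathbb E^\circ\Big[\frac{A(A-1)}{N(N-1)D}\Big].
$$
We first show that $-(\Gamma_0+2\lambda\Phi)/\Gamma_1$ lies in $(0,1)$, whatever control has been used so far.

Lemma 3 gives $m=\pi z+y$. Together with $\pi D=m-1/\lambda$, this yields
$$
z=\frac{m-y}\pi,\qquad \lambda\bar A=\frac{1-\lambda y}\pi. \tag{8}
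$$
Also $T=\pi+q$. In the steady mode $N\ge m/2$, so Taylor expansion about $z$, Lemma 4 and (8) give
$$
\mathbb E^\circ\Big[\frac1N\Big]=\frac1z+\frac v{z^3}+O(m^{-4})=\frac\pi m+\frac y{m^2}+\frac v{m^3}+O(m^{-4}).
$$
Therefore
$$
m^3\Phi=my+v-m^2q+O(1/m). \tag{9}
$$
Similarly,
$$
\frac1{N(N-1)}=\frac1{z^2}+\frac{1-2(N-z)}{z^3}+O\Big(\frac{1+(N-z)^2}{m^4}\Big).
$$
Multiply by $\lambda A$ and use $\mathbb E^\circ[A(N-z)]=v$ and (8). This gives
$$
\lambda\,\mathbb E^\circ\Big[\frac A{N(N-1)}\Big]=\frac{\pi-\lambda y}{m^2}+\frac{1-2\lambda v}{m^3}+O(m^{-4}).
$$
Since $T/m^2=\pi/m^2+O(m^{-4})$, we obtain
$$
m^3\Gamma_0=1-\lambda my-2\lambda v+\lambda m^2q_1+O(1/m). \tag{10}
$$
When (9) and (10) are combined, the unknown variance $v$ cancels:
$$
-m^3(\Gamma_0+2\lambda\Phi)=J-1+O(1/m). \tag{11}
$$

To bound $\Gamma_1$, note that
$$
\frac{m^3}{N(N-1)D}\ge\Big(\frac mN\Big)^3\ge1-\frac{3(N-m)}m.
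$$
Lemma 4, Jensen's inequality and (8) then give
$$
m^3\Gamma_1\ge\lambda\bar A(\bar A-1)-O(1/m)\ge L-1-o(1)\ge9-o(1). \tag{12}
$$
By Lemma 4, the quantity in (11) lies between $\frac1{L+1}-o(1)$ and $6+o(1)$. We can therefore fix $m_0$ so that, for every control and every $t<t_0$, we have $\Gamma_1>m^{-3}$ and $-(\Gamma_0+2\lambda\Phi)/\Gamma_1\in(0,1)$.

Now set
$$
\alpha=\operatorname{clip}_{[0,1]}\left(-\frac{\Gamma_0+2\lambda\Phi}{\max(\Gamma_1,m^{-3})}\right). \tag{13}
$$
The state of the sweep, its mode together with $N$, takes finitely many values. The quantities $\Phi,\Gamma_0,\Gamma_1$ are linear in its current law. Substituting (13) into the Kolmogorov forward equation thus gives an equation on the probability simplex that is Lipschitz in the law and piecewise continuous in $t$.

Its unique solution on $[0,t_0]$ defines a deterministic control $\alpha(t)$, and it is the law of the sweep under that control. By our choice of $m_0$, neither the clipping nor the maximum alters the ratio in (13). Hence $\Phi'=-2\lambda\Phi$, so $\Phi=0$ throughout, and Lemma 3 applies. ∎

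### A.5 Error of Paced Sampling

*Proof of Claim 7.* By scaling, assume $\|w\|\le1$. Let $\beta=m_0/n$. We always have $|\hat F(b)-F(b)|\le b$, which proves both statements when $b\le\beta$. Assume from now on that $b>\beta$.

Let $B=1-\zeta/n$ be the position of the collapse, with $B=0$ if $\zeta=\infty$. On $(\beta,1)$ it has density $\kappa/(2nx^2\ln(nx))$. Define
$$
\Xi(x)=N(x-)-nx\,\mathbb I[B<x].
$$
Lemma 4 gives $\mathbb E\,\Xi(x)^2=O(1)$ for $x>\beta$. The same holds for $x\le\beta$, since then $N(x-)\le N_{t_0}$ and $nx\le m_0$.

On $\{B<b\}$ we have $N(b)=nb+\Xi(b)>0$ almost surely. For $x\le b$, it follows that
$$
\left|\frac{bN(x-)}{N(b)}-\frac{N(x-)}n\right|=\frac{N(x-)}{N(b)}\cdot\frac{|\Xi(b)|}n\le\frac{|\Xi(b)|}n.
$$
Also $x-N(x-)/n=x\,\mathbb I[x\le B]-\Xi(x)/n$. Substituting into (3) shows that on this event
$$
\hat F(b)-F(b)=h(B)+Z,\qquad |Z|\le\frac1n\int_{(0,b]}\big(|\Xi(x)|+|\Xi(b)|\big)\,|dw|(x), \tag{14}
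$$
where $h(0)=0$. By Minkowski's inequality, $\mathbb E[Z^2;B<b]=O(n^{-2})$.

*Absolute error.* By (3) and Fubini's theorem,
$$
\mathbb E\big[|h(B)|;B<b\big]\le\frac\kappa{2n}\int_0^1\frac1{x^2}\int_{(0,x]}u\,|dw|(u)\,dx\le\frac\kappa{2n}.
$$
The event $\{B\ge b\}$ has probability $O(1/(nb))$, and the error on it is at most $b$. With (14), this proves the first statement.

*Variance.* The event $\{B\ge b,\,N(b)>0\}$ has probability $q=O((nb)^{-2})$, so it contributes $O(n^{-2})$ to the mean squared error. The main term in (14) contributes
$$
\mathbb E\big[h(B)^2;B<b\big]=\frac\kappa{2n}\int_\beta^b\frac{(w(x)-\bar w(x))^2}{\ln(nx)}\,dx=\frac{\kappa\,b\sigma^2(b)+o(1)}{2n\ln n}.
$$
For the last step, split the integral at $x=(\ln n)^{-2}$. The lower part is $O((\ln n)^{-2})$. On the upper part $\ln(nx)=(1+o(1))\ln n$ uniformly, and (2) applies.

The terms involving $Z$ contribute $O(n^{-3/2})$ by Cauchy–Schwarz. Finally, $T(b)\ge1/2$ and $T(b)=1-O(1/(nb))$, so dividing by $T(b)$ changes the result by $o(1/(n\ln n))$, uniformly in $b$. ∎
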